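# The active-set recursion for isotonic regression on trees with correlated responses: linear, quasi-polynomial and exponential paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the parametric path that is traced when a leaf is inserted in isotonic regression on a directed tree with generalized order restrictions. For scalar responses on $n$ nodes, the analysis of Chen, Li and Su gives at most $2n-1$ pieces. We determine the worst case for weighted least squares with vector responses, componentwise restrictions and any fixed common covariance matrix. The path has $n^{\Theta(\log n)}$ pieces in the worst case if the largest connected group of correlated responses has two members, and $2^{\Theta(n)}$ pieces if it has three or more. The lower bounds use unequal weights. They hold for arbitrarily weak correlations, plain order constraints and trees of maximum degree three.

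## 1 Introduction

Let $G=(V,E)$ be a directed tree with $n$ nodes, and let $\Sigma\in\mathbb R^{d\times d}$ be positive definite. We consider the minimization over $x_i=(x_i^1,\dots,x_i^d)\in\mathbb R^d$, $i\in V$, of

$$H(x)=\sum_{i\in V}\frac{w_i}{2}(x_i-y_i)^T\Sigma^{-1}(x_i-y_i)+\sum_{(i,j)\in E}\sum_{c=1}^d\Big\{\lambda^c_{ij}(x^c_i-x^c_j)_++\mu^c_{ij}(x^c_j-x^c_i)_+\Big\},\tag{1}$$

where $w_i>0$ and $0\le\lambda^c_{ij},\mu^c_{ij}\le+\infty$. An infinite coefficient stands for the corresponding constraint. With $\lambda=+\infty$ and $\mu=0$, this is the multivariate isotonic regression of Sasabuchi, Inutsuka and Kulatunga [10] for observations with covariances $\Sigma/w_i$. With $\lambda=\mu$, it is total variation denoising of a multichannel signal with correlated noise.

For $d=1$, Chen, Li and Su [3] solve (1), and its analogue with differentiable strongly convex losses, by an active-set based recursive approach (ASRA). The ASRA inserts one leaf at a time and moves the multiplier $t$ of the new restriction from zero to its optimal value. On the tree built so far, it therefore follows the *path*

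$$x(t)=\operatorname*{argmin}_x\ \{H(x)-t\,x_o^{c}\},\tag{2}$$

where the *port* $(o,c)$ consists of the node and the component on which the new restriction acts. The path is continuous and piecewise affine. Its *pieces* are the maximal intervals on which it is affine. The polynomial complexity of the ASRA rests on [3, Lemma 5], which implies that there are at most $2n-1$ pieces when $d=1$. The message passing algorithm of Kolmogorov, Pock and Rolinek [8] also relies on a linear number of breakpoints.

We ask how far this bound extends to vector responses. Let $N_\Sigma(n)$ be the largest number of pieces over all trees with at most $n$ nodes and all weights, observations, restrictions and ports. Let $\nu(\Sigma)$ be the size of the largest connected component of the graph on $\{1,\dots,d\}$ that joins $a$ and $b$ when $\Sigma_{ab}\ne0$. For every fixed $\Sigma$, the answer is as follows.

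| Covariance | $N_\Sigma(n)$ | Source |
|---|---|---|
| $\nu(\Sigma)=1$ | at most $2n-1$ | [3] |
| $\nu(\Sigma)=2$ | $n^{\Theta(\log n)}$ | Theorems 1 and 2 |
| $\nu(\Sigma)\ge3$ | $2^{\Theta(n)}$ | Theorem 3 |

Thus the worst case is polynomial if and only if $\Sigma$ is diagonal. The middle row is our main result. It depends on branching, since for $d=2$ a chain with the port at one end has at most $4n-3$ pieces (Proposition 1). These bounds concern path following. Problem (1) itself is a convex quadratic program and is solvable in polynomial time for rational data.

Long parametric paths are known in other models. Regularization paths can be exponentially long for support vector machines [5] and the lasso [9], and quadratically long for the weighted fused lasso on a chain [1]. Exponential examples for parametric flows in general networks go back to Zadeh [12]. The order $n^{\Theta(\log n)}$ is known from parametric shortest paths, by the work of Gusfield [6] and Carstensen [2]. We know of no earlier superpolynomial lower bound for (2), and of no subexponential upper bound for a nondiagonal $\Sigma$.

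Our upper bound borrows the idea of splitting in the middle from [6], and one of its steps adapts the taut string argument [4]. Halving is not available directly, because the part of the tree next to the port is driven from two sides. We obtain it by counting auxiliary solutions that interpolate between points of the path. The exponential example uses repeated folding, in the tradition of Klee and Minty [7].

Section 2 gives the optimality conditions and a reduction. Sections 3 and 4 prove the lower and upper bounds for $\nu(\Sigma)=2$, and Section 5 concludes. The Appendix treats $\nu(\Sigma)\ge3$ and chains.

## 2 Preliminaries

Put $K=\Sigma^{-1}$ and $b_i=w_iKy_i$. The vectors $b_i$ can be chosen freely. Each edge carries a *flow* $z_{ij}=-z_{ji}\in\mathbb R^d$, and the KKT conditions of (2) are

$$w_iKx_i-b_i+\sum_{j\sim i}z_{ij}=1_{\{i=o\}}\,t\,e_c\qquad(i\in V),\tag{3}$$

together with, for every $(i,j)\in E$ and every component $a$,

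$$-\mu^a_{ij}\le z^a_{ij}\le\lambda^a_{ij},\qquad z^a_{ij}=\lambda^a_{ij}\ \text{ if }x^a_i>x^a_j,\qquad z^a_{ij}=-\mu^a_{ij}\ \text{ if }x^a_i<x^a_j.\tag{4}$$

Since $G$ is a tree, $x$ determines $z$ and $t$. Reversing an edge only exchanges $\lambda$ and $\mu$. We call $x_i^a-x_j^a$ a *gap*, and we call the finite numbers among $-\mu^a_{ij},\lambda^a_{ij}$ *bounds*.

The pairs (gap, flow) allowed by (4) form a polygonal line with at most three segments. Two KKT points are *compatible* if, for every edge and component, the segment joining their two pairs lies in this line. All their convex combinations are then KKT points. Hence interior points of different pieces are incompatible, and $N_\Sigma(n)\le3^{d(n-1)}$.

A component of an edge is *tied* if $\lambda=\mu=+\infty$, *free* if $\lambda=\mu=0$, and *one-sided* if $\{\lambda,\mu\}=\{0,+\infty\}$. An instance is *elementary* if only these three types occur and each edge has at most one one-sided component.

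**Lemma 1.** *Suppose that an elementary instance with $n$ nodes has a path with $L$ pieces. Then an instance with the same $\Sigma$, at most $2n$ nodes, maximum degree at most three and $(\lambda,\mu)=(+\infty,0)$ throughout has a path with at least $L$ pieces. The same holds with $(\lambda,\mu)=(1,1)$ throughout.*

*Proof.* Replace each node of degree $\Delta>3$ by a chain of $\Delta-2$ nodes that are tied in all components and share its loss equally. Orient the edges so that every one-sided restriction reads $x_i^a\le x_j^a$.

Take a compact interval with all breakpoints in its interior, and let $M$ bound the absolute values of all gaps and flows on it. Add $M$ to the flow of each tied component, and subtract $M$ from the gap of each free component. On a tree, the latter change is realized by a constant translation of $x$. Constant changes of the $b_i$ restore (3), and (4) now holds with $(\lambda,\mu)=(+\infty,0)$.

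For the last assertion, scale the losses and $t$ so that all flows lie in $[0,2]$. Then subtract $1$ from each flow and adjust the $b_i$ again. ∎

If some components are free on all edges, minimizing over them replaces $\Sigma$ by a principal submatrix. Also, (1) separates over the connected groups of components, and rescaling a component or changing its sign preserves the class of elementary instances. In Sections 3 and 4 we may therefore assume

$$d=2,\qquad K=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad0<\rho<1.\tag{5}$$

**Remark 1.** Every path occurs in a single insertion. Shift $b_o^c$ so that all breakpoints are positive, and insert a last leaf $v$ with the restriction $x_v^c\le x_o^c$ and a large $y_v^c$. The multiplier then passes all breakpoints. An iteration with a fixed active set stays within one piece, so the number of pieces bounds the number of iterations from below. Conversely, any leaf $v$ can be inserted by following $d$ paths: start from $y_v=x_o$ and move the entries of $b_v$ to their true values one at a time.

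## 3 A recursive construction for two correlated responses

Consider the minimum of $H$ as a function of the value $p$ at the port. Its derivative $\Gamma(p)$ is called the *response*. It is strictly increasing and $x_o^c(t)=\Gamma^{-1}(t)$, so the path has at least as many pieces as $\Gamma$. By the symmetry of (5), the port can be placed in either component.

To *attach* an instance to component $c$ of a node, we join its port to that node by an edge that is tied in $c$ and free in the other component. The following facts about elementary instances are immediate.

- Every increasing affine function is the response of a single node.
- If $\Gamma(p)$ is a response and $\kappa,\theta>0$, then $\kappa\Gamma(\theta p)$ is a response on the same tree. Indeed, substitute $\theta x$ for $x$ in the losses and multiply them by $\kappa/\theta$.
- Attaching one instance to the port of another adds their responses.

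Let $Z\subset\mathbb R$ be finite. We call $\Gamma$ a *comb on $Z$* if there are an increasing affine function $\ell$ and a number $a\ne0$ such that

$$\Gamma(p)=\ell(p)+a(p-p_0)\quad\text{near each }p_0\in Z.$$

The comb is *positive* or *negative* according to the sign of $a$. The displayed affine functions are distinct, so a comb has at least $|Z|$ pieces.

The next lemma bends all teeth of a positive comb in the same way, using nodes that are shared by all teeth. A negative comb then cancels their average slope.

**Lemma 2.** *Suppose that a positive and a negative comb on $Z$ are responses of elementary instances with at most $n$ nodes each. For every integer $k\ge2$, the same holds for some set $Z'$ with $|Z'|=k|Z|$ and at most $2n+4k$ nodes.*

*Proof.* Denote the combs by $\Gamma^+$ and $\Gamma^-$. Let $\ell$ and $a>0$ belong to $\Gamma^+$, and let $\alpha>0$ be the slope of $\ell$. Choose $\varepsilon>0$ so that the intervals $[q_0-\varepsilon,q_0+\varepsilon]$, $q_0\in Z$, are disjoint and both comb identities hold on them. Set

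$$\theta=\frac{\rho}{1+\alpha},\qquad\sigma=\Gamma^+-\ell.$$

Take a new node $o$ of weight $1$ with value $(p,q)$. Its first component is the new port. Attach $\Gamma^+$ to its second component, and write $\delta=q-\theta p$. Then

$$\tfrac12(p^2-2\rho pq+q^2)+\tfrac12\alpha q^2=\tfrac12(1+\alpha)\delta^2+\text{a quadratic in }p.$$

A *valve* is a node $v$ of weight $\theta/\rho$, joined to $o$ by an edge that is tied in component 1 and one-sided in component 2. A single node with response slope $1-\theta/\rho>0$ is attached to the second component $q_v$ of $v$. For any prescribed $\tau$, a suitable linear term makes their combined loss equal to $\frac12(q_v-\theta p-\tau)^2$ plus a quadratic in $p$. Minimizing over $q_v\ge q$ leaves $\frac12(\delta-\tau)_+^2$, and minimizing over $q_v\le q$ leaves $\frac12(\tau-\delta)_+^2$.

Use $k-1$ valves of each kind. After all variables but $p$ and $q$ are eliminated, the objective is

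$$\int_0^{q-\theta p}g+\int_0^q\sigma+\text{a quadratic in }p.\tag{6}$$

Here $g$ is continuous and piecewise affine, with slope $m_0=\alpha+k$ near $\pm\infty$. Each valve changes its slope by $+1$ or $-1$ at a point of our choice, and $b_o$ controls its additive constant. Fix $m_1\in\{m_0-1,m_0+1\}$. We can thus realize every continuous $g$ with $2k-2$ breakpoints and successive slopes $m_0,m_1,m_0,\dots,m_1,m_0$.

Let $s_i=am_i/(a+m_i)\in(0,a)$ for $i=0,1$, and let $h=\varepsilon/(2k)$. Let $S$ be the continuous function with $S(0)=0$, breakpoints $\frac h2,\frac{3h}2,\dots,(2k-\frac52)h$ and successive slopes $s_0,s_1,\dots,s_1,s_0$. Define $g$ by

$$g\big(S(u)/a-u\big)=-S(u).$$

The argument on the left is strictly decreasing in $u$, and the slopes of $g$ are $as_i/(a-s_i)=m_i$. Hence this $g$ can be realized.

Suppose that $\theta p=q_0+u$ with $q_0\in Z$ and $|u|\le\varepsilon$. Put $q=q_0+S(u)/a$. Then $|q-q_0|\le\varepsilon$, so $\sigma(q)=S(u)$, while $g(q-\theta p)=-S(u)$. Thus $q$ is stationary for the convex function (6) and minimizes it. Differentiating in $p$ shows that the response is

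$$\ell_1(p)+\theta S(u),$$

with an affine function $\ell_1$ that does not depend on $q_0$.

Finally, attach $\kappa\Gamma^-(\theta p)$ to the port. Since $\Gamma^-$ is a negative comb, we can choose $\kappa>0$ so that the total response on each of these intervals is

$$\ell_2(p)+\theta\Big(S(u)-\frac{s_0+s_1}{2}u\Big),$$

where $\ell_2$ is affine and independent of $q_0$. The bracket vanishes at $u=0,2h,\dots,(2k-2)h$, and has slope $(s_0-s_1)/2$ near each of these points. We obtain a comb on

$$Z'=\{(q_0+2lh)/\theta:\ q_0\in Z,\ 0\le l<k\}.$$

Indeed, $\ell_2$ is increasing because it agrees with the response on $Z'$. The two choices of $m_1$ give both signs on the same set $Z'$. Each uses at most $2n+1+2(2k-2)$ nodes. ∎

**Theorem 1.** *Let $\Sigma$ be nondiagonal and $r\ge1$. There is an instance of (1), with suitable weights, on a directed tree with at most $(8r+2)2^r$ nodes and maximum degree at most three, whose path has at least $2^{r(r+1)/2}$ pieces. One may take $(\lambda,\mu)=(+\infty,0)$ throughout, or $(\lambda,\mu)=(1,1)$ throughout. In particular,*

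$$N_\Sigma(n)\ge n^{(1/2-o(1))\log_2n}.$$

*Proof.* The one-node response $\Gamma(p)=p$ is both a positive and a negative comb on $\{0\}$, with $\ell(p)=p/2$ and $\ell(p)=2p$, respectively. Apply Lemma 2 with $k=2,4,\dots,2^r$. The numbers of nodes satisfy $n_0=1$ and $n_i\le2n_{i-1}+4\cdot2^i$, so $n_r\le(4r+1)2^r$. The final set has $2^{1+2+\dots+r}$ points. Lemma 1 completes the proof. ∎

A response is the derivative of a dynamic programming message. The elementary instances therefore also rule out a polynomial extension of [8] that stores its messages piece by piece.

## 4 An upper bound for two correlated responses

Under (5), $H$ is submodular and its domain is a sublattice. We use two results of Topkis [11]. Minimizing a submodular function over some of its variables preserves submodularity. Moreover, after $tx_o^c$ is subtracted, its minimizer, if unique, is nondecreasing in $t$. Thus all coordinates of $x(t)$ are nondecreasing.

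Root the tree at $o$, and let $T_v$ be the subtree below and including $v$. Fix the value $x_u$ at the parent of $v$, and minimize over $T_v$, including the terms of the edge $uv$. The flow $z_{uv}$ is the gradient of the optimal value, which is convex and submodular in $x_u$.

Consequently, let $J(x_u)$ be the sum of $w_uKx_u-b_u$ and the flows to any set of children of $u$. As a function of $x_u=(p,q)$, it is continuous and piecewise affine, and

$$J^1\text{ increases in }p\text{ and decreases in }q,\qquad J^2\text{ decreases in }p\text{ and increases in }q,\tag{7}$$

with slopes bounded away from zero. Each level set of $J^1$ or $J^2$ is therefore the graph $q=C(p)$ of an increasing bijection of $\mathbb R$. When all children are included, we write $B_u$ for $J$.

Throughout this section, trees have at most $n$ nodes, where $n\ge2$. We put $P=n^{c_0}$ for a sufficiently large absolute constant $c_0$. The *position* of a number relative to a finite set $\Theta$ is the list of its comparisons ($<$, $=$, $>$) with the elements of $\Theta$. Along a nondecreasing sequence, the position changes at most $2|\Theta|$ times.

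### 4.1 Sections of a spine

Fix a downward chain of nodes $1,\dots,k$ starting at $o$, called the *spine*. The subtrees hanging from it are *side branches*. Let $n_i$ be the number of nodes in the largest side branch at $i$, or $1$ if there is none. The following assumption will be supplied by induction.

**Assumption 1.** For a function $F(s)=\Lambda s^D$ with $\Lambda,D\ge1$, every path on a subtree $T_v$ contained in a side branch at $i$ has at most $F(n_i)$ pieces, for all observations and ports.

Let the port be in component 1. Spine edge $e$ carries the flow $z_e$ from node $e$ to node $e+1$. We add dummy edges with $z_0=(t,0)$ and $z_k=(0,0)$. Then

$$z_{i-1}-z_i=J_i(x_i),$$

where $J_i$ includes the flows into the side branches at $i$ and satisfies (7).

A *gate* is a triple $(e,c,\beta)$, where $\beta$ is a bound for $z_e^c$. The triples $(0,2,0)$ and $(k,2,0)$ also count as gates. Two gates $(e,c,\beta)$ and $(e',c',\beta')$ with $e<e'$ delimit a *section*, which consists of the nodes $e+1,\dots,e'$ and their side branches. Its *size* is $n_{e+1}+\dots+n_{e'}$. A *solution* of the section is a choice of values and flows such that:

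- the node equations hold at its nodes, and (4) holds on the edges between them;
- $z_e^c=\beta$ and $z_{e'}^{c'}=\beta'$, while the other two end flows are unrestricted;
- no inner spine edge has both of its flows at bounds.

Convex combinations of compatible solutions are solutions. Indeed, a flow is at a bound in the interior of a segment only if it is at that bound at both ends.

The *trace* of a solution at an end gate is the pair $(p,\zeta)$ formed by the value at the end node and the end flow, both in the component that the gate does not fix. If an inner spine edge has a nonzero gap, then exactly one of its flows is at a bound, and the other component has zero gap. We say that the solution *jumps* at the corresponding gate. It then splits into solutions of two sections with the same trace at that gate.

**Lemma 3.** *Under Assumption 1, consider a section of size $W$. There are a set $\Theta$ of at most $PF(W)$ numbers and a set $\Phi$ of at most $P$ continuous piecewise affine functions, with breakpoints in $\Theta$, for which the following statements hold.*

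*(a) A solution is determined by its left trace $(p,\zeta)$.*

*(b) Call two solutions alike if each coordinate at the first node has the same position relative to $\Theta$ in both, and $\zeta-\varphi(p)$ has the same sign in $\{-,0,+\}$ in both for every $\varphi\in\Phi$. Alike solutions either have no jumps and are compatible, or have the same first jump and are compatible to the left of it.*

*Proof.* Renumber the spine nodes of the section as $1,\dots,k$. By symmetry, assume that the left gate fixes $z_0^2=\beta_0$. Thus $x_1=(p,q)$ and $z_0=(\zeta,\beta_0)$. On the edges $0$ and $k$, we consider only the two end gates.

*Step 1: the side branches.* Let $v$ be a node of a side branch, with parent $u$. For each bound $\beta$ of $z_{uv}^c$, call $\{B_v^c=\beta\}$ a *side curve*. It is traced by $x_v$ along the path of $T_v$ in which the flow $\beta$ enters component $c$ and the parameter acts on the other component.

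Let $\Theta_0$ contain both coordinates of $x_v$ at all breakpoints of these paths. For each $v$, include also the coordinates of the at most four points at which both components of $B_v$ equal bounds. There are $O(n)$ side curves, and $|\Theta_0|=O(nF(W))$.

The *signature* of a point of the plane consists of the positions of its coordinates relative to $\Theta_0$ and its location above, on or below each side curve. We claim that two values of $x_u$ with the same signature give compatible solutions on the edge $uv$ and on $T_v$. There are three cases.

1. Both gaps vanish. This happens exactly when $B_v(x_u)$ lies within the bounds, which is decided by the signature. Then $x_v=x_u$, and we repeat the argument for the children of $v$.
2. Only component $c$ has a nonzero gap, of a given sign. Then $x_v$ is the point of the corresponding side curve that shares its other coordinate with $x_u$. This happens exactly when $x_u$ is strictly on the appropriate side of the curve and the other flow at that point lies within its bounds. That flow is the path parameter, so the last condition confines the shared coordinate to an interval whose finite endpoints lie in $\Theta_0$. The signature decides both conditions, and the two solutions on $T_v$ lie on one piece of the path.
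3. Both gaps are nonzero, with given signs. Then $x_v$ is one of the four points above. This happens exactly when $x_u$ lies in the corresponding open quadrant at that point. The two solutions on $T_v$ coincide.

This proves the claim.

*Step 2: the sets $\Theta$ and $\Phi$.* Let $\mathcal C$ consist of the side curves and the level curves

$$\Big\{\sum_{e<i\le e'}J_i^c=\beta-\beta'\Big\}\tag{8}$$

for all pairs of gates $(e,c,\beta)$, $(e',c,\beta')$ with $e<e'$. Then $|\mathcal C|=O(n^2)$.

The horizontal and vertical lines with coordinates in $\Theta_0$ divide the plane into relatively open cells. Within a cell the side curves are straight, so the cell splits into $O(n^2)$ convex classes of equal signature. By Step 1, all $J_i$ are affine on each class. A curve of $\mathcal C$ is increasing, so it meets $O(|\Theta_0|+1)$ cells, and it meets each class in a convex set. It is therefore a union of $O(n^3F(W))$ segments on which all $J_i$ are affine.

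Form $\Theta$ by adding to $\Theta_0$ the first coordinates of the endpoints of these segments and of the isolated intersections of any two curves. Then $|\Theta|\le PF(W)$, and the position of $p$ relative to $\Theta$ determines the order of the numbers $C(p)$, $C\in\mathcal C$. Let $\Phi$ consist of the $O(n^3)$ functions

$$\varphi(p)=\beta+\sum_{i\le e}J_i^1(p,C(p)),\tag{9}$$

where $(e,1,\beta)$ is a gate and $C\in\mathcal C$.

*Step 3: thresholds.* Fix the trace $(p,\zeta)$. If all spine nodes had the value $(p,q)$, the flows would be

$$\hat z_e(q)=(\zeta,\beta_0)-\sum_{i\le e}J_i(p,q).$$

For $e\ge1$, the first component is increasing in $q$ and the second is decreasing. The *threshold* of a gate $(e,c,\beta)$ with $e\ge1$ is the unique root of $\hat z_e^c(q)=\beta$.

A threshold with $c=2$ equals $C(p)$ for a curve (8). For a threshold $q_1$ with $c=1$, the sign of $C(p)-q_1$ is the sign of $\zeta-\varphi(p)$, with $\varphi$ as in (9). If $q_2$ is another threshold with $c=1$ on a later edge, then $q_1-q_2$ has the sign of $q_1-C(p)$, where $C$ is the curve (8) of the two gates. Thresholds of the same edge and component have a fixed order. Hence, for alike solutions, all thresholds and all numbers $C(p)$ are in the same order, including ties.

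*Step 4: this order determines the first jump.* For $1\le e<k$, the condition that $\hat z_e(q)$ lies within its bounds has the form $l_e\le q\le u_e$. Here $u_e$ is the smaller of the thresholds for the upper bound of component 1 and the lower bound of component 2. Likewise, $l_e$ is the larger of the other two thresholds. Missing bounds give infinite values. Let $l_k=u_k$ be the threshold of the right gate.

Consider a solution with $x_1=(p,q)$. If it has no jump, then $l_e\le q\le u_e$ for all $e$.

Call a jump *upward* if component 1 falls or component 2 rises across it, and *downward* otherwise. Suppose that the first jump, on edge $f$, is upward. Let $g$ be the edge of the next downward jump, or $k$ if there is none. For $f<i\le g$ we have $x_i^1\le p$ and $x_i^2\ge q$, and at least one inequality is strict. By (7), $\hat z_e^1(q)<z_e^1$ and $\hat z_e^2(q)>z_e^2$ for $f<e\le g$. Since $\hat z_e(q)=z_e$ for $e\le f$, we obtain

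$$l_e\le q\le u_e\ \ (e\le f),\qquad q=u_f,\qquad q<u_e\ \ (f<e\le g),\qquad q<l_g.\tag{10}$$

If the first jump is downward, the same relations hold with $l$ and $u$ exchanged and the inequalities reversed. In all three cases,

$$q=\min_{1\le e\le k}\ \max\{u_e,l_1,\dots,l_e\}.$$

The order of the thresholds therefore tells which of them equal $q$. By (10), the first edge at which $l_e\le q\le u_e$ fails gives the direction of the first jump. If there is no such edge, there is no jump. The edge $f$ is the last earlier edge with $u_f=q$ in the upward case, and with $l_f=q$ in the downward case. Only one flow on $f$ is at a bound, so the gate is determined as well.

In particular, the left trace determines the solution up to its first jump, and also the trace there. Repeating this argument proves (a). For alike solutions, Step 3 gives the same first jump and the same signature of $(p,q)$. Step 1 then proves (b). ∎

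### 4.2 Counting the pieces

A finite sequence of solutions is *rising* if all values at spine nodes are nondecreasing along it. A *run* is a block of consecutive terms that lie in order on a segment of solutions. Any two terms of a run are compatible.

**Lemma 4.** *There is an absolute constant $c_1\ge1$ with the following property. Let $Q=c_1P^5$, and let Assumption 1 hold with $D=\lceil\log_2Q\rceil$. Consider a rising sequence of solutions of a section of size $W$. Suppose that their traces at one end lie on the graph $\zeta=\psi(p)$ of a continuous piecewise affine function with at most $PF(\omega)$ breakpoints, where $\omega$ is a positive integer. Then the sequence can be cut into at most $QF(\omega+W)$ runs.*

*Proof.* We use induction on $s=\omega+W$. By symmetry, assume that the given end is the left one. Lemma 3(a) has the following consequence.

$(*)$ Let three solutions have left traces on the graph of $\psi$, with $p\le p'\le p''$. If the first and third are compatible and $\psi$ is affine on $[p,p'']$, then the second lies on the segment between them.

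Indeed, that segment contains a solution with the same left trace as the second.

*Reduction to crossings.* Write the sequence as $\xi_1,\xi_2,\dots$. First cut it wherever the position of the left value $p$ relative to the breakpoints of $\psi$ changes. This makes $O(PF(s))$ cuts.

For each remaining pair $(\xi_m,\xi_{m+1})$, test whether the two solutions are alike. If they are and they have a jump, repeat the test on the section from their common first jump to the right end, and so on. Cut between them if some test fails. Passing all tests is a transitive relation that implies compatibility. By $(*)$, the resulting blocks are runs.

It remains to count the pairs whose test fails on the section starting at a given gate $\gamma$. Let $\Theta$ and $\Phi$ belong to that section, and let $\omega'$ be its size. Since the sequence is rising, $O(PF(s))$ pairs fail because of $\Theta$. For each other pair, the sign of $\zeta-\varphi(p)$ at $\gamma$ changes for some $\varphi\in\Phi$. Fix $\varphi$ and call these pairs *crossings*. We will show that there are $O(P^3F(s))$ crossings, with an implied constant independent of $c_1$. Since there are at most $P^2$ choices of $(\gamma,\varphi)$, this proves the lemma.

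If $\gamma$ is the left gate, crossings are sign changes of $\psi-\varphi$, and there are $O(PF(s))$ of them. Assume that $\gamma$ is another gate, and call the section to its left the *prefix*.

*Interpolation.* The two solutions of a crossing $(\xi_m,\xi_{m+1})$ are compatible on the prefix. The segment between their restrictions contains a solution $\eta_m$ whose right trace lies on the graph of $\varphi$. Its left trace lies on the graph of $\psi$. The $\eta_m$ thus form a rising sequence that is constrained at both ends. It has the following property.

$(**)$ There are no three crossings $m<m'<m''$ such that $\eta_m$ and $\eta_{m''}$ are compatible, $\psi$ is affine between their left traces, and $\varphi$ is affine between their right traces.

Otherwise, $(*)$ would place the restrictions of both $\xi_{m'}$ and $\xi_{m'+1}$ on the segment $[\eta_m,\eta_{m''}]$. Then $\zeta-\varphi(p)$ would vanish at $\gamma$ for both, and $m'$ would not be a crossing.

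*Halving.* The size of the prefix is $s-\omega-\omega'$. Let $v$ be its last spine node with $\omega+\sum_{i<v}n_i\le s/2$, or its first node if there is none. Here and below, sums are over the prefix. Either $v$ is the last node of the prefix, or $\omega'+\sum_{i>v}n_i\le s/2$.

Group the $\eta_m$ by their nearest jumps $\gamma_1$ and $\gamma_2$ to the left and right of $v$. If there is no jump on one side, use the end gate of the prefix. There are at most $P$ groups. Fix one of them. Its solutions split into a left part, a middle part without jumps, and a right part. The outer parts may be empty.

Apply the induction hypothesis to the left part with $(\psi,\omega)$, and to the right part, from its right end, with $(\varphi,\omega')$. Each nonempty outer part needs at most $QF(s/2)\le F(s)$ runs. When $s<4$ both parts are empty, which starts the induction.

Make all these cuts. Cut also where the positions of the end traces relative to the breakpoints of $\psi$ and $\varphi$ change. This gives $O(PF(s))$ blocks. In each of them, the traces at $\gamma_1$ lie in order on a segment.

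Now apply Lemma 3 to the middle part. Changes of position relative to its set of numbers require $O(PF(s))$ further cuts. Within each resulting block, each of its at most $P$ sign tests is affine along the segment of traces, and so changes at most twice. We arrive at $O(P^2F(s))$ blocks in which the middle parts are alike.

Within such a block, all solutions are compatible on the three parts and at the gates between them. By $(**)$, the block has at most two terms. Summing over the groups gives $O(P^3F(s))$ crossings, as required. ∎

**Theorem 2.** *There is an absolute constant $C$ such that $N_\Sigma(n)\le n^{C\log_2n}$ for all $n\ge2$ and all $\Sigma$ with $\nu(\Sigma)=2$.*

*Proof.* Only the group of components containing the port moves. If it is a singleton, [3] applies, so we may assume (5). Take $D=O(\log n)$ from Lemma 4. We prove by induction on $s\le n$ that every path on a tree with $s$ nodes has at most $s^{4D}$ pieces. This is clear for $s=1$.

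For $s\ge2$, let the spine consist of the nodes $v$ with $|T_v|>s/2$. Then $n_i\le s/2$ and $\sum_in_i\le s$. By induction, Assumption 1 holds with $\Lambda=(s/2)^{3D}$.

Choose one KKT point from the interior of each piece, in increasing order of $t$. Group these points by the first spine edge $e\ge1$ on which both flows are at bounds, and by those bounds. Use the dummy edge $k$ if there is no such edge. There are at most $P$ groups.

Within a group, the solution beyond $e$ is constant, because its inflow is fixed. The parts before $e$ form a rising sequence of solutions of a section, with right traces on a horizontal line. Lemma 4, with $\omega=1$, cuts this sequence into at most $QF(s+1)$ runs. Two terms of a run would be compatible on the whole tree, so each run has only one term. Since $P\le Q\le2^D$, the number of pieces is at most

$$PQ\,(s/2)^{3D}(2s)^D\le s^{4D}.\qquad∎$$

## 5 Conclusion

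For weighted least squares on trees, we have determined the worst-case length of the insertion path for every fixed nondiagonal covariance, up to constants in the exponents. The linear bound behind the ASRA does not survive any nonzero correlation. Two correlated responses give $n^{\Theta(\log n)}$ pieces, and a connected group of three gives exponentially many. Our examples use unequal weights and prescribe the last inserted leaf. We leave open the case of equal weights, the effect of choosing the insertion order from the data, and the best constant in Theorem 2.

## 6 Appendix

### 6.1 Three correlated responses

**Theorem 3.** *For every fixed $\Sigma$ with $\nu(\Sigma)\ge3$, we have $N_\Sigma(n)=2^{\Theta(n)}$. The lower bound holds, with suitable weights, on trees of maximum degree three and with either choice of restrictions in Lemma 1.*

*Proof.* The upper bound was given in Section 2. For the lower bound, we may assume that $d=3$ and $\Sigma_{12},\Sigma_{23}>0$. By Lemma 1, it suffices to construct an elementary instance.

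A *coupler* for two components $a,b$ is a branch that, after its own variables are eliminated, adds to its parent a quadratic in $(x^a,x^b)$ with a negative mixed coefficient. For $\{1,2\}$ and $\{2,3\}$, take a leaf tied in these components and free in the third. For $\{1,3\}$, take a node tied in 1 and 3 and free in 2, which carries the two previous couplers. If this node had weight zero, eliminating its second component would give a negative mixed coefficient. The same is therefore true for a small positive weight.

Add to a coupler a leaf of the same parent that is tied only in $b$. By choosing its weight and observation, we obtain a positive multiple of

$$(x^b-\theta x^a-\tau)^2$$

plus a function of $x^a$, for any $\tau$ and any sufficiently small $\theta>0$.

We build a chain of *stages*. A stage is a node of weight $\delta$ carrying such a coupler and leaf, with all losses of the stage then multiplied by $\varepsilon$. It is tied to the preceding node in the two components other than $b$, and is free or one-sided in $b$. As $\delta\to0$, its optimal value for a given preceding value tends to the result of one of the assignments

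$$x^b\leftarrow\theta x^a+\tau,\qquad x^b\leftarrow\max\{x^b,\theta x^a+\tau\},\qquad x^b\leftarrow\min\{x^b,\theta x^a+\tau\}.$$

Eliminating the stage adds $\varepsilon$ times a finite convex function to the earlier, strongly convex objective. Its effect on earlier nodes therefore vanishes as $\varepsilon\to0$. The assignments are Lipschitz. Choosing first $\delta$ and then $\varepsilon$ for each stage in turn, we can thus reproduce any finite list of assignments to any accuracy at finitely many values of $t$.

Start with a node of weight $1$, observation $0$ and port in component 1. Its value is $t\Sigma e_1$. For $(a,b,c)=(1,2,3)$ and small $\theta$, the quantity $\Delta=x^b-\theta x^a$ is a nonzero multiple of $t$. Perform

$$x^c\leftarrow\theta x^b+\tau,\qquad x^c\leftarrow\min\{x^c,\theta^2x^a+\tau\},\qquad x^b\leftarrow\max\{x^b,\theta x^a\},$$

and then replace $(a,b,c)$ by $(b,c,a)$. The new value of $\Delta$ is $\tau-\theta|\Delta|$. With $\tau=\theta R/2$, each traversal of $[-R,R]$ becomes two traversals of $[-\theta R/2,\theta R/2]$.

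After $r$ rounds, $\Delta$ has strictly alternating signs at $2^r+1$ values of $t$. These signs persist in a sufficiently accurate instance. That instance has $O(r)$ nodes and at least $2^r$ pieces. ∎

### 6.2 Two responses on a chain

**Proposition 1.** *If $d=2$, the underlying graph of $G$ is a chain and the port is at an end node, then the path has at most $4n-3$ pieces.*

*Proof.* The diagonal case follows from [3], so assume (5). Number the nodes from the port, which we take in component 1. Inside a piece, let dots denote derivatives in $t$, so that $\dot z_0=(1,0)$ and $\dot z_n=0$. By (3),

$$\dot x_e-\dot x_{e+1}=(w_e^{-1}+w_{e+1}^{-1})\,\Sigma(m_e-\dot z_e),\qquad m_e=\frac{w_{e+1}\dot z_{e-1}+w_e\dot z_{e+1}}{w_e+w_{e+1}}.$$

In each component, either the gap or the flow is constant. Hence $\dot z_e=\Pi_em_e$, where $\Pi_e$ is the projection onto a coordinate subspace that is orthogonal for the inner product given by $\Sigma$. The possible projections are

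$$0,\qquad I,\qquad\begin{pmatrix}1&\rho\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\\rho&1\end{pmatrix}.$$

In each case, both $\Pi_e$ and $\Sigma(I-\Pi_e)$ are entrywise nonnegative.

Iterate the equations $\dot z_e=\Pi_em_e$ from zero, keeping the two end values fixed. The iteration converges, since the $\Sigma$-norms of the errors are dominated by repeated averaging with zero boundary values. Thus $\dot z_e\ge0$, and then $\dot x_e-\dot x_{e+1}\ge0$.

Each of the $2(n-1)$ pairs (gap, flow) therefore moves monotonically along its polygonal line and changes segment at most twice. Between these changes all KKT points are compatible. This leaves at most $4(n-1)+1$ pieces. ∎
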